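\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\title{Threshold Policies for Timely Updating with Erasure Feedback and Non-Poisson Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

%================================
\begin{abstract}
A sensor that powers its status updates with harvested energy is studied in continuous time. Updates are erased independently with probability $q\in(0,1)$, and each outcome is fed back at once. Energy arrives according to a known marked point process that may be {\it correlated} and {\it nonstationary}. It is assumed that, given the past, the gaps between arrivals have no atoms and obey a uniform second moment tail condition, and that the arrival rate does not diverge. For every finite battery, a {\it threshold} policy is shown to minimize the long term average {\it age of information} among all causal policies. Its threshold is nonincreasing in the stored energy, and otherwise depends only on the observed arrival process. Renewal arrivals of single units with finite gap variance are then examined. If their hazard rate is nonincreasing, the optimal policy for a unit battery is shown to be {\it threshold-greedy}, with a threshold that is nondecreasing in the time since the last arrival. Finally, for every $q$, a renewal process is given for which greedy retransmission with a unit battery is strictly suboptimal.
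\end{abstract}

%================================
\section{Introduction}

A sensor that lives on harvested energy must decide when to spend each stored unit on a status update. Its aim is a small {\it age of information} (AoI), which is the time since the last update was delivered. Spending early risks a long outage, waiting risks a battery overflow, and any update may be erased. When energy arrives as a Poisson process, the AoI and the battery level are all that matter for this decision. When it arrives in bursts, or at a varying rate, every arrival and every stretch of silence also changes the outlook. This paper determines the structure of the optimal policy in the latter situation, for a sensor that receives erasure {\it feedback}.

The closest work is that of Arafa, Yang, Ulukus and Poor \cite{arafa-fb}, extended to several sources in \cite{arafa-jour}. For Poisson arrivals and a unit battery, they show that a renewal policy is optimal among uniformly bounded policies. They also find the best {\it threshold-greedy} policy, which waits for an AoI threshold after a success and uses energy on arrival after an erasure. An infinite battery with erasures is treated in \cite{feng-yang}. Without erasures, threshold policies are known to be optimal for a unit battery \cite{wu-yang-wu} and for any finite battery \cite{arafa-finite, bacinoglu}. All of these results assume Poisson arrival times. In slotted models, AoI thresholds have been obtained for Bernoulli harvesting with a backup supply \cite{wang}, and for finite-state Markov harvesting with a capped AoI \cite{ceran}.

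We remove the Poisson assumption from \cite{arafa-fb}, together with the restrictions to a unit battery and to uniformly bounded policies. Under conditions (A1)--(A3) below, which require neither independence, stationarity nor finite memory, we show that a threshold policy is optimal for every finite battery (Theorem~\ref{thm_main}). The same policy is optimal up to an additive constant over the first $n$ arrivals, for all $n$ at once. We then ask when retransmissions should be greedy, for a unit battery and renewal arrivals with finite variance. They should be if the hazard rate is nonincreasing (Theorem~\ref{thm_dfr}), but not in general (Theorem~\ref{thm_counter}). Our thresholds come from a convergent dynamic program rather than a formula, and slotted arrivals are not covered.

The proofs adapt three classical ideas. Taking minima and maxima of two solutions is the lattice method of Topkis \cite{topkis}; see \cite{glasserman-yao} for its use in the control of event times. Events that erase the initial condition are Borovkov's renovating events \cite{borovkov}. The coupling of renewal processes in Theorem~\ref{thm_dfr} follows Brown \cite{brown}.

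%================================
\section{System Model and Problem Formulation}

Energy arrives at times $0<T_1<T_2<\cdots$. We put $T_0=0$ and call $\tau_n\triangleq T_n-T_{n-1}$ a {\it gap}. At $T_n$ the sensor observes a mark $Z_n$ in a standard Borel space, and for $n\geq1$ it receives an integer number $e(Z_n)\geq1$ of energy units. Given the past, the law of $(\tau_{n+1},Z_{n+1})$ is a known Borel kernel evaluated at $Z_n$. This is no restriction, since $Z_n$ may record the entire history, including side information received at arrival times. Write $\PP_z$ for the law with $Z_0=z$, and $\mu(z)\triangleq\E_z[\tau_1]$. We assume the following for every $z$.
\begin{itemize}
\item[(A1)] The law of $\tau_1$ under $\PP_z$ has no atoms.
\item[(A2)] $\mu(z)<\infty$ and $\E_z[\tau_1^2;\tau_1>t]\leq\epsilon(t)\mu(z)$, where $\epsilon$ does not depend on $z$ and $\epsilon(t)\to0$ as $t\to\infty$.
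\item[(A3)] $\limsup_n T_n/n>0$ holds $\PP_z$-almost surely.
\end{itemize}
Taking $K=t+\epsilon(t)$ for a large fixed $t$ gives
\begin{align} \label{eq_K}
\E_z[\tau_1^2]\leq K\mu(z),\qquad\text{and hence}\quad\mu(z)\leq K.
\end{align}

A renewal process with continuous gap distribution satisfies these conditions exactly when $\E[\tau_1^2]<\infty$. That moment is needed for a finite average AoI, since with a battery of size $B$ the AoI integrates to at least $\tau_n^2/(2B+2)$ over the $n$th gap. Conditions (A1) and (A2) also hold whenever the arrivals have a conditional intensity that is at least some $\alpha>0$, with $\epsilon(t)=\alpha(t+2/\alpha)^2/(e^{\alpha t}-1)$. The model thus includes Poisson processes whose rate varies between two positive constants, either deterministically or under a hidden Markov chain. It also includes subcritical Hawkes processes with a positive base rate.

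The battery holds $B$ units, $1\leq B<\infty$, and excess energy is lost. An update attempt uses one unit and takes no time. The $k$th attempt succeeds if $\xi_k=1$, where the $\xi_k$ are i.i.d., independent of the arrivals, and $\PP(\xi_k=1)=p\triangleq1-q\in(0,1)$. A success resets the AoI $a(t)$ to zero; otherwise $a(t)$ grows at unit rate. Each outcome is fed back immediately, so several attempts may follow one another at the same instant. Energy arriving at time $t$ is stored before any attempt at $t$.

A {\it causal policy} is a sequence of attempt times $0\leq x_1\leq x_2\leq\cdots\leq\infty$. Each $x_k$ is a stopping time for the history of arrivals and marks, enlarged by $\xi_1,\dots,\xi_{k-1}$ and an independent random seed. Let $H(t)$ be the energy arriving in $(0,t]$, with $H(\infty)=\infty$. Unrolling the battery recursion shows that the sequence is feasible from the initial battery level $b$ if and only if
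\begin{align}
H(x_k)&\geq k-b, &&k\geq1, \label{eq_c1}\\
H(x_k)&\geq H(x_j)+k-j+1-B, &&1\leq j\leq k. \label{eq_c2}
\end{align}
Let $r(t)\triangleq\int_0^ta(u)\,du$. Starting from a given mark, with $a(0)=0$ and an empty battery, the problem is
\begin{align} \label{opt_main}
\min_{\{x_k\}}\quad&\limsup_{T\to\infty}\frac1T\E[r(T)] \nonumber\\
\mbox{s.t.}\quad&(\ref{eq_c1})-(\ref{eq_c2}).
\end{align}

We write $S_n=(Z_n,A_n,E_n)$ for the mark, the AoI and the battery level at $T_n$, after the energy is stored and before any attempt. The information available at that moment, including the seed, is $\G_n$. A {\it stopping index} is a stopping time of $(\G_n)$. If $\nu\geq1$ is a bounded stopping index, then by (\ref{eq_K}) we have $\E[\tau_\nu^2]\leq\E[\sum_{i\leq\nu}\tau_i^2]\leq K\E[T_\nu]$. Hence $\E[\tau_\nu]\leq(K+\E[T_\nu])/2$, that is,
\begin{align} \label{eq_overshoot}
\E[T_\nu]\leq2\E[T_{\nu-1}]+K.
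\end{align}

%================================
\section{Optimality of Threshold Policies}

The {\it phase} of the arrivals at time $t\in[T_n,T_{n+1})$ is $y=(Z_n,t-T_n)$. It is not affected by the sensor's actions. A {\it threshold policy} with thresholds $\gamma_b(y)\in[0,\infty]$ makes an attempt as soon as the battery level $b$ is positive and the AoI is at least $\gamma_b(y)$. Our main result is the following.

\begin{theorem} \label{thm_main}
Assume (A1)--(A3), $B<\infty$ and $0<q<1$. Problem (\ref{opt_main}) has a finite value, attained among all causal policies by a threshold policy $\pi^*$ with
\begin{align*}
\gamma_1(y)\geq\gamma_2(y)\geq\dots\geq\gamma_B(y),\qquad\sup_z\gamma_1(z,0)<\infty.
\end{align*}
Moreover, there is a constant $C_0=C_0(K,B,q)$ such that, for every $n$ and every feasible causal policy $\pi$,
\begin{align} \label{eq_regret}
\E^{\pi^*}[r(T_n)]\leq\E^{\pi}[r(T_n)]+C_0.
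\end{align}
\end{theorem}

We construct $\pi^*$ from finite horizon problems, beginning with a single gap. Let $y=(z,s)$ with $\PP_z(\tau_1>s)>0$. Let $\PP_y$ be the law of the future arrivals seen from this phase, so that $\tau_1$ now stands for the rest of the current gap. We write $y+w$ for $(z,s+w)$, and $z$ for $(z,0)$.

Let $f(z,a,b)\geq0$ be measurable, continuous in $a$, and at most a constant times $1+a$. Define $v=\T f$ by
\begin{align} \label{eq_T}
v(y,a,b)\triangleq\inf\,\E_y[r(T_1)+f(S_1)],
\end{align}
where the infimum is over policies starting with AoI $a$ and battery level $b$. For $b\geq1$, the best cost with an immediate attempt is
\begin{align*}
\hat v(y,a,b)\triangleq p\,v(y,0,b-1)+q\,v(y,a,b-1)\geq v(y,a,b).
\end{align*}

Between arrivals and attempts, the sensor learns only that time has passed. A causal policy therefore amounts to choosing, after each such event, a wait $w\in[0,\infty]$ at whose end it transmits unless energy arrives first \cite[App.~A2]{bremaud}. Thus $v(y,a,b)=\inf_wJ(w)$, where $w=\infty$ is forced if $b=0$, and
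\begin{align*}
J(w)={}&\E_y\Big[\int_0^{\tau_1\wedge w}(a+t)\,dt\Big]\\
&+\E_y\big[f(Z_1,a+\tau_1,(b+e(Z_1))\wedge B);\tau_1\leq w\big]\\
&+\PP_y(\tau_1>w)\,\hat v(y+w,a+w,b).
\end{align*}
The last term is at most a constant times $\E_y[(1+a+\tau_1)^2;\tau_1>w]$, and is read as zero when $\PP_y(\tau_1>w)=0$. By (A1), dominated convergence and induction on $b$, $J$ is jointly continuous in $(s,a,w)$, including at $w=\infty$. So $v$ is continuous in $(s,a)$, and $J$ has a smallest minimizer, which is measurable in the state. Conditioning on $\tau_1>w$ gives
\begin{align*}
J(w)-\min_{w'\geq w}J(w')=\PP_y(\tau_1>w)\,(\hat v-v)(y+w,a+w,b).
\end{align*}
Hence the infimum in (\ref{eq_T}) is attained by the rule: {\it transmit at the first instant at which $\hat v=v$}.

Put $V_0=0$ and $V_n=\T V_{n-1}$. By backward induction, $V_n$ is the minimum of $\E[r(T_n)]$ over all causal policies. It is attained by the policy $\pi_n$ that applies the above rule with $v=V_{n-i}$ on $[T_i,T_{i+1})$ and stops at $T_n$.

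The threshold structure comes from the next lemma, which concerns single sample paths and so needs no memorylessness. We allow two arrival paths for later use.

\begin{lemma} \label{lem_exchange}
Let $H'-H$ be nondecreasing, and constant from the first arrival time $R$ of $H$ onward. Let $a\leq a'$ and $b\leq b'$. Suppose that $x$ is feasible for the system with arrivals $H$, initial AoI $a$ and initial battery level $b$, and that $x'$ is feasible for $(H',a',b')$. Then the termwise maximum $x\vee x'$ is feasible for the first system, and the termwise minimum $x\wedge x'$ for the second. If both systems have the same outcomes $\xi_1,\xi_2,\dots$, this replacement does not increase the sum of their AoI values at any time.
\end{lemma}

\begin{IEEEproof}
Both $x$ and $x'$ satisfy (\ref{eq_c1})--(\ref{eq_c2}) for $(H',b')$. So does $x\wedge x'$, because $H'(x_k\wedge x_k')=H'(x_k)\wedge H'(x_k')$.

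The sequence $u=x\vee x'$ inherits (\ref{eq_c1}) for $(H,b)$ from $x$. For (\ref{eq_c2}) there are three cases. If $u_j=x_j$, it is inherited from $x$. If $u_j=x_j'\geq R$, it is inherited from $x'$, since $H$ and $H'$ have equal increments on $[R,\infty)$. If $u_j<R$, then $H(u_j)=0$ and it follows from (\ref{eq_c1}).

Now set $x_0=-a$, $x_0'=-a'$ and $\xi_0=1$, and fix $t$. Let $k$ be the largest index with $\xi_k=1$ and $x_k\leq t$, and define $k'$ likewise for $x'$. The two latest deliveries are at $x_k$ and $x'_{k'}$. If $k=k'$, the replacement at most swaps these times. If $k>k'$, then $x_k\leq t<x_k'$. The latest delivery of $x\wedge x'$ is then at $x_k$, and that of $x\vee x'$ is at $x_{k'}\vee x'_{k'}\geq x'_{k'}$. The case $k<k'$ is symmetric.
\end{IEEEproof}

Take $H'=H$, $a\leq a'$ and $1\leq b\leq b'$. Let $x$ attain $\hat V_n(y,a,b)$ with $x_1=0$, and let $x'$ attain $V_n(y,a',b')$. Minima and maxima of stopping times are stopping times, so both new sequences are causal policies, and $x\wedge x'$ begins with an immediate attempt. Integrating the AoI up to $T_n$ yields
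\begin{align} \label{eq_mono}
(\hat V_n-V_n)(y,a',b')\leq(\hat V_n-V_n)(y,a,b).
\end{align}

To let $n\to\infty$ we need bounds that do not depend on $n$. Define
\begin{align*}
W_n(z)\triangleq V_n(z,0,B),\quad h_n(z,a,b)\triangleq V_n(z,a,b)-W_n(z).
\end{align*}
Call a policy {\it $\Gamma$-greedy} if, at each $T_i$, it keeps transmitting while the AoI is at least $\Gamma$ and the battery is not empty.

\begin{lemma} \label{lem_bounds}
There are constants $c,C,\Gamma$, depending only on $(K,B,q)$, such that for all $n\geq1$ and all $(z,a,b)$:
\begin{itemize}
\item[(i)] $h_n$ is nondecreasing and $c$-Lipschitz in $a$;
\item[(ii)] $0\leq h_n(z,a,b)\leq C(1+a)$;
\item[(iii)] $\hat V_n(z,a,b)=V_n(z,a,b)$ if $a\geq\Gamma$ and $b\geq1$, so $\pi_n$ is $\Gamma$-greedy before $T_n$;
\item[(iv)] $\E[A_n^2]^{1/2}\leq a+C$ under $\pi_n$ started from $(z,a,b)$.
\end{itemize}
\end{lemma}

The arrivals need not regenerate, but the erasures make the sensor forget its initial AoI and battery level. To describe this, we index the outcomes differently: the at most $B$ attempts in $[T_i,T_{i+1})$ use, in order, the entries of an i.i.d.\ row $\xi_{i,1},\dots,\xi_{i,B}$. This does not change the law of the system under any policy. Let $\rho$ be the smallest $j$ such that $\xi_{j,1}=1$ and, for some $i<j$,
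\begin{align} \label{eq_pattern}
T_{j-1}-T_i\geq\Gamma\quad\text{and rows }i,\dots,j-1\text{ are all zero}.
\end{align}

\begin{lemma} \label{lem_reset}
The index $\rho$ is almost surely finite. Every $\Gamma$-greedy policy makes an attempt at $T_\rho$, right after which its AoI is $0$ and its battery level is $(e(Z_\rho)\wedge B)-1$. Further, there is a constant $C'=C'(K,B,q)$ such that, for $m>n\geq1$,
\begin{align} \label{eq_cauchy}
|h_m-h_n|(z,a,b)\leq C'(1+a)\,\PP_z(\rho\geq n)^{1/2}.
\end{align}
\end{lemma}

Both lemmas are proved in the appendices.

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
By (\ref{eq_cauchy}), $h_n$ converges to a function $h$, which satisfies Lemma~\ref{lem_bounds}(i)--(ii) and $h(z,0,B)=0$. Put $U\triangleq\T h$. Since $A_1\leq a+\tau_1$ under every policy,
\begin{align*}
|\T h_n-U|(y,a,b)\leq C'\E_y\big[(1+a+\tau_1)\PP_{Z_1}(\rho\geq n)^{1/2}\big],
\end{align*}
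which tends to zero by dominated convergence. Also $V_{n+1}=\T h_n+\E_y[W_n(Z_1)]$. It follows that $\hat V_n-V_n$ converges to $\delta\triangleq\hat U-U$, and that
\begin{align} \label{eq_acoe}
U(z,a,b)=h(z,a,b)+g(z),\quad g(z)\triangleq U(z,0,B).
\end{align}
Staying silent for one gap shows that $0\leq g(z)\leq(K/2+c)\mu(z)$.

The function $\delta\geq0$ is continuous in $a$. By (\ref{eq_mono}) it is nonincreasing in $a$ and in $b$. Its zero set is therefore $\{a\geq\gamma_b(y)\}$, where
\begin{align*}
\gamma_b(y)\triangleq\inf\{a\geq0:\delta(y,a,b)=0\}
\end{align*}
is nonincreasing in $b$. By Lemma~\ref{lem_bounds}(iii), $\gamma_1(z,0)\leq\Gamma$. Let $\pi^*$ be the policy with these thresholds. It attains $\T h$ in every gap.

For any policy, define the loss in a gap as
\begin{align*}
d_i\triangleq\E[r(T_{i+1})-r(T_i)+h(S_{i+1})\mid\G_i]-U(S_i).
\end{align*}
Then $d_i\geq0$, with equality under $\pi^*$. By (\ref{eq_acoe}), every bounded stopping index $\nu$ satisfies
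\begin{align} \label{eq_identity}
\E[r(T_\nu)+h(S_\nu)]=h(S_0)+\E\Big[\sum_{i<\nu}\big(g(Z_i)+d_i\big)\Big].
\end{align}
Apply this with $\nu=n$ to both $\pi^*$ and $\pi_n$. The terms $g(Z_i)$ are the same for both, so
\begin{align*}
\E^{\pi^*}[r(T_n)]\leq V_n(S_0)+\E^{\pi_n}[h(S_n)].
\end{align*}
Lemma~\ref{lem_bounds}(ii) and (iv) now give (\ref{eq_regret}).

It remains to pass to time averages. Let $\nu=\min\{i:T_i>T\}$, which is finite by (A3). Applying (\ref{eq_overshoot}) to $\nu\wedge n$ and letting $n\to\infty$ gives $\E[T_\nu]\leq2T+K$. Therefore $G(T)\triangleq\E[\sum_{i<\nu}g(Z_i)]$ is $O(T)$. Applying (\ref{eq_identity}) to $\nu\wedge n$ in the same way gives
\begin{align} \label{eq_upper}
\E^{\pi^*}[r(T)]\leq h(S_0)+G(T).
\end{align}

Now take any policy with a finite objective, so that $\E[r(T)]=O(T)$. By (A2), $\E[\tau_\nu^2]\leq t^2+\epsilon(t)(2T+K)$ for every $t$, and thus $\E[\tau_\nu^2]=o(T)$. Since $a(0)=0$, we have $a(t)^2\leq2r(t)$ for all $t$. Hence
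\begin{align*}
r(T_\nu)\leq r(T)+a(T)\tau_\nu+\tau_\nu^2/2\leq\big(\sqrt{r(T)}+\tau_\nu\big)^2,
\end{align*}
and Cauchy--Schwarz gives $\E[r(T_\nu)]\leq\E[r(T)]+o(T)$. Likewise $A_{\nu\wedge n}^2\leq2r(T_\nu)$, so $\E[h(S_{\nu\wedge n})]=O(\sqrt T)$ uniformly in $n$. Using $\nu\wedge n$ in (\ref{eq_identity}) and letting $n\to\infty$, we obtain
\begin{align} \label{eq_lower}
\E[r(T)]\geq G(T)+\E\Big[\sum_{i<\nu}d_i\Big]-o(T).
\end{align}
Together with (\ref{eq_upper}), this shows that $\pi^*$ is optimal.
\end{IEEEproof}

%================================
\section{Threshold-Greedy Policies for Renewal Arrivals}

In this section energy arrives in single units, and the gaps are i.i.d.\ with a continuous distribution, mean $\mu$ and finite variance. Marks are not needed, and the phase is the time $s$ since the last arrival. Now $g$ and $W_n$ are constants. By (\ref{eq_upper}), (\ref{eq_lower}) and the elementary renewal theorem, the minimum average AoI is $\lambda^*=g/\mu$.

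The renewal structure of \cite[Theorem~1]{arafa-fb} takes the following form. Choose $\ell$ with $\PP(T_\ell\geq\Gamma)>0$. Disjoint blocks of $\ell+2$ gaps show the pattern defining $\rho$ independently and with equal positive probability, so $\rho$ has a geometric tail. Since $\pi^*$ is $\Gamma$-greedy, it is back in the initial state $(s,a,b)=(0,0,0)$ at $T_\rho$. Its returns to that state thus form a renewal process with finite mean spacing. The geometric tail also shows, by (\ref{eq_cauchy}), that $h_n$ converges geometrically.

For $B=1$, we call a policy {\it threshold-greedy} if the first attempt after a success follows a threshold $\gamma(s)$, and every attempt after an erasure is made at the next energy arrival. The policies of \cite{arafa-fb} are those with constant $\gamma$.

\begin{theorem} \label{thm_dfr}
Suppose that the gaps also have a nonincreasing hazard rate. Then, for every finite $B$, each $\gamma_b(s)$ is nondecreasing in $s$. Once an erased attempt empties the battery, $\pi^*$ uses every unit on arrival until an update is delivered. In particular, for $B=1$ a threshold-greedy policy is optimal among all causal policies.
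\end{theorem}

\begin{IEEEproof}
Let $\eta$ be the hazard rate, and fix $s'<s$. We couple arrivals $H$ started in phase $s$ with arrivals $H'$ started in phase $s'$. Let $s'(t)$ be the phase of $H'$ just before $t$. Until their first common arrival, at time $R$, common arrivals occur at rate $\eta(s+t)$, and arrivals of $H'$ alone occur at rate $\eta(s'(t))-\eta(s+t)$. This rate is nonnegative because $s'(t)\leq s+t$. After $R$ the two processes have the same arrivals. Each has the correct law, and Lemma~\ref{lem_exchange} applies.

Either sensor can simulate the other process causally from its seed. The sensor fed by $H$ generates the extra arrivals independently and stops them at $R$. The sensor fed by $H'$ flags an arrival at $t$ with probability $\eta(s+t)/\eta(s'(t))$, and takes $R$ to be the first flagged arrival. Maxima and minima of their attempt times are therefore causal policies for both.

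Let $M$ be the number of extra arrivals. By Wald's identity, $\mu\E[M]\leq\E[R]<\infty$. Start both sensors from $(a,b)$ with $b\geq1$, and consider the expectation of $r(R)$ plus the value of $h$ at the state reached at $R$. For the first sensor this is at least $U(s,a,b)$. For the second it is at least $U(s',a,b)+g\E[M]$. Indeed, use the definition of $U$ for the first gap and sum as in (\ref{eq_identity}) up to the stopping index $M+1$. Truncation of this index is removed by dominated convergence, since $\E[R^2]<\infty$. Both bounds are attained by $\pi^*$. For policies that begin with an immediate attempt, the same statements hold with $\hat U$ in place of $U$.

Take the $n$th arrival after $R$ as the horizon. The least expected area after $R$ is $W_n+h_n$, evaluated at the state at $R$. By (\ref{eq_cauchy}), replacing $h_n$ with $h$ changes expectations by $o(1)$, uniformly over policies. Let $x$, for the first sensor, make an immediate attempt, follow $\pi^*$ until $R$, and then follow $\pi_n$. Let $x'$, for the second, follow $\pi^*$ until $R$ and then $\pi_n$. Apply Lemma~\ref{lem_exchange}, cancel $2W_n+g\E[M]$, and let $n\to\infty$. This gives
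\begin{align*}
U(s,a,b)+\hat U(s',a,b)\leq\hat U(s,a,b)+U(s',a,b).
\end{align*}
Thus $\delta(s',a,b)\leq\delta(s,a,b)$, and so $\gamma_b(s')\leq\gamma_b(s)$.

Finally, suppose the last stored unit is used in phase $s$ and the update is erased. The AoI is then at least $\gamma_1(s)\geq\gamma_1(0)$, and remains so until a success. Each arrival in between triggers an attempt.
\end{IEEEproof}

Theorem~\ref{thm_dfr} covers hyperexponential gaps, gamma and Weibull gaps with shape at most one, and Pareto type II gaps with tail index above two. For Poisson arrivals $\PP_s$ does not depend on $s$, so neither does the threshold. With unit rate and $B=1$, the best constant threshold is shown in \cite{arafa-fb} to be $\lambda^*-q/p$, where $\lambda^*$ solves
\begin{align*}
e^{-(\lambda^*-q/p)}+\frac{2q-q^2}{2p^2}=\frac{(\lambda^*)^2}{2}.
\end{align*}
That policy is therefore optimal among all causal policies.

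The condition on the hazard rate cannot simply be dropped. When arrivals are regular, a new unit can be held for a while with little risk of overflow, and this can pay even after an erasure.

\begin{theorem} \label{thm_counter}
Let $B=1$ and $q\in(0,1)$. Let $\PP(\tau_1\leq t)=t^k$ on $[0,1]$, where $k\geq2$ and $k>p/q$. There is $\kappa>0$ such that every causal policy that retransmits at the next energy arrival after each erasure has long term average AoI at least $\lambda^*+\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app_counter}.

%================================
\section{Conclusion}

Threshold policies have been shown to minimize the average AoI with erasure feedback, for every finite battery and every arrival process satisfying (A1)--(A3). Memory in the arrivals affects the policy only by moving the thresholds. Greedy retransmission is more delicate. With a unit battery and renewal arrivals of finite variance, it is optimal when the hazard rate is nonincreasing, and it can be strictly suboptimal otherwise.

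%================================
\appendices

\section{Proof of Lemma~\ref{lem_bounds}}

Let $\sigma$ be the time of the first success of $\pi_n$, truncated at $T_n$, when it starts from $(z,a,b)$. Using the same attempt times from another initial AoI $a'$ changes the area by $(a'-a)\sigma$. So, for all $a,a'\geq0$,
\begin{align} \label{eq_slope}
V_n(z,a',b)\leq V_n(z,a,b)+(a'-a)\E[\sigma].
\end{align}
In particular, $V_n$ is nondecreasing in $a$. It is nonincreasing in $b$ by (\ref{eq_c1}), so $h_n\geq0$.

Fix $N$, and let $c_N\leq NK$ be the supremum of $\E[\sigma]$ over $n\leq N$ and all $(z,a,b)$. Then $V_n(z,\cdot,b)$ is $c_N$-Lipschitz for $n\leq N$. Adding (\ref{eq_slope}) to its version with $a$ and $a'$ exchanged shows that $\E[\sigma]$ is nonincreasing in $a$. The supremum may thus be taken over $a=0$ only.

Consider staying silent until $T_B$, when the battery is full, and acting optimally afterwards. By (\ref{eq_K}), $\E[T_B]\leq BK$ and $\E[T_B^2]\leq B^2K^2$. Also $W_n(z)\geq\E_z[W_{n-B}(Z_B)]$, because $h_{n-B}\geq0$. Hence, for $B\leq n\leq N$,
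\begin{align} \label{eq_hN}
h_n(z,a,b)\leq(a+BK)(c_N+BK).
\end{align}
For $n<B$ the same bound follows by staying silent throughout.

{\it Parts (i) and (ii).} It suffices to bound $c_N$ independently of $N$. Start $\pi_n$, $n\leq N$, from $(z,0,b)$. Let $\nu=n\wedge\min\{i:T_i>\sigma\}$, which is a stopping index with $T_{\nu-1}\leq\sigma\leq T_\nu$. By (\ref{eq_overshoot}),
\begin{align} \label{eq_Tnu}
\E[T_\nu]\leq2c_N+K.
\end{align}
Since $r(T_\nu)\geq\sigma^2/2$, we have
\begin{align} \label{eq_low}
V_n(z,0,b)\geq\tfrac12\E[\sigma]^2+\E[W_{n-\nu}(Z_\nu)].
\end{align}

Compare this with the following policy. It simulates $\pi_n$ on the true arrivals, with outcomes drawn from its seed, and so obtains an index $\nu$ having the same joint law with the arrivals. It makes one real attempt at each of $T_1,\dots,T_{\nu-1}$, and follows $\pi_{n-\nu}$ from $T_\nu$ on. For $i<\nu$, its AoI just after $T_i$ has conditional mean $qA_i$; this includes $i=0$, as $A_0=0$. With $\mu_i=\mu(Z_i)\leq K$,
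\begin{align*}
&\E\Big[r(T_{i+1})-r(T_i)+\frac Kp(A_{i+1}-A_i)\,\Big|\,\G_i\Big]\\
&\qquad\leq qA_i\mu_i+\frac K2\mu_i+\frac Kp(\mu_i-pA_i)\leq\frac{2K}p\mu_i.
\end{align*}
Summing over $i<\nu$ and using (\ref{eq_Tnu}) gives
\begin{align*}
\E[r(T_\nu)]\leq L_N\triangleq\frac{2K}{p}(2c_N+K).
\end{align*}
As $A_\nu^2\leq2r(T_\nu)$, we also have $\E[A_\nu]\leq\sqrt{2L_N}$. Bound the cost after $T_\nu$ by (\ref{eq_hN}), compare with (\ref{eq_low}), and take the supremum over $n\leq N$, $z$ and $b$:
\begin{align*}
\tfrac12c_N^2\leq L_N+\big(\sqrt{2L_N}+BK\big)(c_N+BK).
\end{align*}
The right side grows only like $c_N^{3/2}$. Hence $c_N\leq c$ for some $c=c(K,B,q)$, which proves (i) and (ii).

{\it Part (iii).} Suppose that $b\geq1$ and that $\pi_n$ does not transmit at once from $(z,a,b)$. Then $w\triangleq x_1\wedge T_n$ has positive mean. Let $\sigma_2\geq w$ be the time of the second success, truncated at $T_n$.

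Move the first attempt to time $0$ and keep all the others. The result is causal and satisfies (\ref{eq_c1})--(\ref{eq_c2}). If $\xi_1=0$, the AoI is unchanged. If $\xi_1=1$, it falls by $a$ on $[0,w)$ and rises by $w$ on $[w,\sigma_2)$. Since $\xi_1$ is independent of $w$ and $\pi_n$ is optimal,
\begin{align} \label{eq_move}
pa\,\E[w]\leq\E[w(\sigma_2-w)].
\end{align}

Write $w=\sum_{i<n}\Delta_i$, where $\Delta_i$ is the length of $[0,w)\cap[T_i,T_{i+1})$. Then $\Delta_i=\tau_{i+1}\wedge w_i$ for a $\G_i$-measurable $w_i\in[0,\infty]$, and
\begin{align*}
w(\sigma_2-w)\leq\sum_{i<n}\Delta_i\big(\tau_{i+1}+(\sigma_2-T_{i+1})^+\big).
\end{align*}
From $T_{i+1}$, the expected time to the first arrival that follows a success is at most $2c+K$, by (\ref{eq_overshoot}). A further success takes expected time at most $c$. Here all times are truncated at $T_n$. Thus $\E[(\sigma_2-T_{i+1})^+\mid\G_{i+1}]\leq3c+K$, and $\Delta_i$ is $\G_{i+1}$-measurable.

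For the other term, let $0<u\leq\infty$. Cauchy--Schwarz and (\ref{eq_K}) give
\begin{align*}
\mu(z)^2&\leq\E_z[\tau_1\wedge u]\,\E_z\Big[\frac{\tau_1^2}{\tau_1\wedge u}\Big]\\
&\leq\E_z[\tau_1\wedge u]\,\mu(z)(1+K/u).
\end{align*}
Consequently,
\begin{align*}
\E_z[(\tau_1\wedge u)\tau_1]\leq\mu(z)(u\wedge K)\leq2K\,\E_z[\tau_1\wedge u],
\end{align*}
and so $\E[\Delta_i\tau_{i+1}]\leq2K\E[\Delta_i]$. Now (\ref{eq_move}) yields $pa\leq3(c+K)$. Any $\Gamma>3(c+K)/p$ therefore satisfies (iii).

{\it Part (iv).} Let $Y_i=(A_i-\Gamma)^+$. For $1\leq i<n$ the battery is not empty at $T_i$, so an attempt is made there whenever $Y_i>0$. In the $L^2$ norm, this gives $\|Y_{i+1}\|\leq\sqrt q\,\|Y_i\|+K$. Since $\|Y_1\|\leq a+K$, we get $\|A_n\|\leq a+\Gamma+K/(1-\sqrt q)$. Enlarging $C$ completes the proof.

\section{Proof of Lemma~\ref{lem_reset}}

Almost surely there is an $\ell$, depending on the arrivals, such that $T_{i+\ell}-T_i\geq\Gamma$ for infinitely many $i$. Otherwise $\limsup_nT_n/n\leq\Gamma/\ell$ for every $\ell$, contrary to (A3). Condition on the arrivals, and choose infinitely many such $i$ with disjoint blocks $\{i,\dots,i+\ell+1\}$. Each block shows the pattern defining $\rho$ with probability $pq^{B(\ell+1)}$, independently of the others. So $\rho<\infty$ almost surely.

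By (\ref{eq_pattern}), the AoI at $T_{\rho-1}$ is at least $\Gamma$. A $\Gamma$-greedy policy empties its battery there without a success. It then transmits at $T_\rho$ and succeeds, which leaves the stated AoI and battery level.

For (\ref{eq_cauchy}), run two systems with the same arrivals and the same rows of outcomes. The first uses $\pi_n$ from $(z,a,b)$, and the second uses $\pi_m$ from $(z,a',b')$. If $\rho<n$, stop both right after their first attempt at $T_\rho$. Otherwise stop them at $T_n$, before any attempt. This is a stopping rule if each row is revealed in full when its gap ends, which does not affect later transitions. Let $S$ and $S'$ be the stopped states, and put $j=\rho\wedge n$ and $D_i\triangleq V_{m-i}-V_{n-i}$.

Along the successive arrivals and attempts, the accumulated area plus the optimal remaining cost is a submartingale under any policy, and a martingale under the optimal one. The number of these events is bounded. Optional stopping, for both horizons, gives
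\begin{align*}
D_0(z,a,b)\leq\E[D_j(S)],\qquad D_0(z,a',b')\geq\E[D_j(S')].
\end{align*}
If $\rho<n$, then $S=S'$. If $\rho\geq n$, then $D_j=V_{m-n}$, and Lemma~\ref{lem_bounds}(ii) gives $D_j(S)-D_j(S')\leq C(1+A_n)$, with $A_n$ taken from the first system. By Lemma~\ref{lem_bounds}(iv) and Cauchy--Schwarz,
\begin{align*}
D_0(z,a,b)-D_0(z,a',b')\leq C(1+a+C)\,\PP_z(\rho\geq n)^{1/2}.
\end{align*}
Since $(h_m-h_n)(z,a,b)=D_0(z,a,b)-D_0(z,0,B)$, letting each of the two initial states in turn be $(z,0,B)$ proves (\ref{eq_cauchy}).

\section{Proof of Theorem~\ref{thm_counter}} \label{app_counter}

The battery is full at every $T_i$, $i\geq1$. Write $h(a)$ for the value of $h$ at AoI $a$ with a full battery, and $\tau$ for a generic gap. Starting from a full battery, the $j$th attempt cannot precede $T_{j-1}$. Hence $\E[\sigma]\geq\mu\sum_{i=1}^nq^i$ in (\ref{eq_slope}). Applying that inequality from the larger initial AoI and letting $n\to\infty$ gives
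\begin{align} \label{eq_minslope}
h(a')-h(a)\geq\frac{q\mu}{p}(a'-a),\qquad a'\geq a.
\end{align}

Compared with silence, a wait $w$ chosen at an arrival with AoI $a$ lowers the cost in $\T h$ by $p\,\Omega(a,w)$, where
\begin{align*}
\Omega(a,w)\triangleq\E\big[&(a+w)(\tau-w)\\
&+h(a+\tau)-h(\tau-w);\ \tau>w\big].
\end{align*}
If $w_i$ is the wait chosen at $T_i$, $i\geq1$, then
\begin{align*}
d_i=p\Big(\max_w\Omega(A_i,w)-\Omega(A_i,w_i)\Big).
\end{align*}
We identify two ways of incurring a loss.

First, $\PP(\tau\leq w)=O(w^2)$ as $w\to0$. So (\ref{eq_minslope}) gives, for fixed $a$,
\begin{align*}
\Omega(a,w)-\Omega(a,0)\geq w(\mu/p-a)-O(w^2).
\end{align*}
Hence $\delta(0,a,1)>0$ for $a<\mu/p$. As $\mu=k/(k+1)>p$, we can fix $\theta\in(0,1)$ with $1+\theta<\mu/p$. By the monotonicity of $\delta$, if $A_i\leq1+\theta$ and $w_i=0$, then $d_i\geq\delta(0,1+\theta,1)>0$.

Second, put $\omega=\frac12\E[(\tau-\frac12)^+]$ and $\beta=\omega/(2+2c)$. Since $\tau\leq1$ and $h$ is nondecreasing and $c$-Lipschitz,
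\begin{align*}
\Omega(a,\tfrac12)&\geq(a+1)\omega,\\
\Omega(a,w)&\leq(a+1)(1+c)\PP(\tau>w).
\end{align*}
Call a wait $w$ {\it long} if $\PP(\tau>w)<\beta$. If $w_i$ is long, then $d_i\geq p\omega/2$, whatever the AoI. Let $\kappa_0=\min\{\delta(0,1+\theta,1),\,p\omega/2\}$.

Now take a policy that retransmits greedily, and fix $i\geq1$. If $w_i$ is long, then $d_i\geq\kappa_0$. Otherwise, since $\PP(\tau\leq w+\theta\mid\tau>w)\geq\theta^k$ for all $w<1$, with conditional probability at least $p\beta\theta^k$ an update is delivered in this gap and $A_{i+1}\leq\theta$. On that event, if $w_{i+1}$ is long, then $d_{i+1}\geq\kappa_0$. Otherwise, with conditional probability at least $q\beta$, an attempt is made in the next gap and erased. Then $A_{i+2}\leq1+\theta$ and $w_{i+2}=0$, so $d_{i+2}\geq\kappa_0$. In all cases,
\begin{align*}
\E[d_i+d_{i+1}+d_{i+2}]\geq3\kappa,\qquad\kappa\triangleq pq\beta^2\theta^k\kappa_0/3.
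\end{align*}
The gaps are at most one, so the index $\nu$ in (\ref{eq_lower}) exceeds $T$, and $\E[\sum_{i<\nu}d_i]\geq\kappa T-O(1)$. Since $G(T)/T\to\lambda^*$, (\ref{eq_lower}) shows that the objective, if finite, is at least $\lambda^*+\kappa$.

%================================
\begin{thebibliography}{10}

\bibitem{arafa-fb}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor.
\newblock Using erasure feedback for online timely updating with an energy harvesting sensor.
\newblock In {\em Proc. IEEE ISIT}, 2019. ar{X}iv:1901.08577.

\bibitem{arafa-jour}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor.
\newblock Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources.
\newblock {\em IEEE Trans. Green Commun. Netw.}, 6(1), March 2022. ar{X}iv:2109.06855.

\bibitem{feng-yang}
S.~Feng and J.~Yang.
\newblock Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback.
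\newblock ar{X}iv:1808.05141.

\bibitem{wu-yang-wu}
X.~Wu, J.~Yang, and J.~Wu.
\newblock Optimal status update for age of information minimization with an energy harvesting source.
\newblock {\em IEEE Trans. Green Commun. Netw.}, 2(1):193--204, March 2018.

\bibitem{arafa-finite}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor.
\newblock Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies.
\newblock {\em IEEE Trans. Inf. Theory}, 66(1):534--556, January 2020.

\bibitem{bacinoglu}
B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu.
\newblock Optimal status updating with a finite-battery energy harvesting source.
\newblock ar{X}iv:1905.06679.

\bibitem{wang}
L.~Wang, F.~Peng, X.~Chen, and S.~Zhou.
\newblock Optimal update for energy harvesting sensor with reliable backup energy.
\newblock ar{X}iv:2201.01686.

\bibitem{ceran}
E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy.
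\newblock Learning to minimize age of information over an unreliable channel with energy harvesting.
\newblock ar{X}iv:2106.16037.

\bibitem{topkis}
D.~M. Topkis.
\newblock Minimizing a submodular function on a lattice.
\newblock {\em Oper. Res.}, 26(2):305--321, 1978.

\bibitem{glasserman-yao}
P.~Glasserman and D.~D. Yao.
\newblock {\em Monotone Structure in Discrete-Event Systems}.
\newblock Wiley, 1994.

\bibitem{borovkov}
A.~A. Borovkov.
\newblock {\em Ergodicity and Stability of Stochastic Processes}.
\newblock Wiley, 1998.

\bibitem{brown}
M.~Brown.
\newblock Bounds, inequalities, and monotonicity properties for some specialized renewal processes.
\newblock {\em Ann. Probab.}, 8(2):227--240, 1980.

\bibitem{bremaud}
P.~Br\'emaud.
\newblock {\em Point Processes and Queues: Martingale Dynamics}.
\newblock Springer, 1981.

\end{thebibliography}
\end{document}
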